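# TWO-STAGE DENSITY ESTIMATION AT A POINT WITHOUT INDEPENDENCE: EXACT CONDITIONS ON THE WINDOW, THE MIXING RATE AND THE PILOT

Claude

*Autonomous unpublished manuscript*

Krieger and Pickands showed that, for independent observations, any consistent pilot estimate may replace the optimal window width in a kernel estimator of a $k$-dimensional density at a point. We determine how far this extends to sequences which satisfy only a variance bound for sums, as pairwise independent sequences do. The density is bounded, with positive value and nonzero Laplacian at the point. The window is bounded, radial and monotone, with finite second moment. The replacement is valid for all such sequences if and only if the Mellin transform of the window satisfies a summability condition of Wiener type. The parabolic window satisfies it. The uniform window and some continuous windows do not. For every window which does not, the replacement fails for a stationary, absolutely regular, triplewise independent sequence, and $\beta(m)=O(m^{-2/(k+2)})$ is exactly the mixing rate which restores it under the variance bound. For the uniform window and pairwise independent data we find the worst error of a slowly converging pilot, with its constant. The natural pilot based on counts works for all such data if and only if its standard error is $o(1/\log^2 n)$.

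*Key words and phrases.* Density estimation, random window width, limited independence, absolute regularity, Mellin transform.

## 1. Introduction.

The best window width for estimating a density at a point depends on the density, so it is usually estimated in a first stage. Woodroofe (1970) showed that this need not cost anything asymptotically. Krieger and Pickands (1981) treated the estimator as a stochastic process in the width, and deduced from its weak convergence that every consistent pilot will do. See also Abramson (1982). Their bias and variance formulas, their optimal window, and the consistency of a pilot made from counts involve the observations only two at a time. Full independence enters when the pilot is substituted. Sufficient conditions for controlling local empirical processes of mixing sequences are given by Rootzén (2009) and by Alvarez and Pinto (2023), among others.

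We find conditions for the substitution which are necessary as well as sufficient. They are described in Section 2. In Section 3 we treat the uniform window, and find the worst error and the accuracy required of the pilot. In Section 4 we characterize the windows which need nothing beyond a variance bound, and find the exact mixing rate needed by all the others.

The logarithms below are of Rademacher–Menshov type. The closest earlier result is that of Narayanan (2022), who showed that a triplewise independent random walk can have a maximum of order $n^{1/2}\log n$, which fourwise independence excludes. He uses a randomly rotated harmonic drift and cancels its correlations by balanced blocks. Lemma 3.2 uses the same kind of cancellation, but it reproduces any suitably bounded drift allowed by the covariances, with no loss in the constant. That is what yields exact conditions. Matching the moments of counts is a standard route to limited independence; see Benjamini, Gurel-Gurevich and Peled (2012). Spectral conditions for the continuity of second order processes are found in Kawata and Kubo (1970), and counterexamples made from Fourier series in Hahn and Klass (1977). Stationary counterexamples built in layers of rare events go back to Herrndorf (1983) and Bradley (1989).

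## 2. Discussion of the results.

The observations $X_1,X_2,\dots$ have a common bounded density on $\mathbb R^k$, which has a second order expansion at $0$ with remainder $o(|x|^2)$. Its value $f$ at $0$ is positive, and $\sum_i f''_{ii}\ne0$ there. The density is otherwise arbitrary. It is held fixed, in the counterexamples as well.

Let $C_k$ be the volume of the unit ball, $V_i=C_k|X_i|^k$ and $\alpha=2/k$. The law $P$ of $V_i$ has a density $g(v)$, which is the mean of the original density over the sphere enclosing volume $v$. For constants $F$, $C$ and $\gamma\neq0$,

$$g(v)\le F,\qquad |g(v)-f|\le Cv^\alpha,\qquad \bar g(v)\equiv v^{-1}\int_0^v g=f+\gamma v^\alpha+o(v^\alpha)\quad(v\to0).\tag{2.1}$$

The constant $C$ may change from line to line. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product of functions, and $\|\cdot\|_2$ for the root mean square of a random variable.

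As in Section 4 of Krieger and Pickands, we write windows as mixtures. A *window* is a function

$$h(x)=E\{T^{-1}1(x\le T)\},\qquad T>0,\quad ET^{-1}<\infty,\quad ET^\alpha<\infty.\tag{2.2}$$

These are the bounded, nonincreasing, left continuous probability densities on $(0,\infty)$ with a finite moment of order $\alpha$. The uniform window has $T=1$. For the parabolic window $T$ has density $(\alpha+1)t^\alpha$ on $(0,1)$. Put $a_n=n^{-k/(k+4)}$, $\lambda_n=na_n=n^{4/(k+4)}$ and

$$\hat f_n(t)=\frac1{t\lambda_n}\sum_{i=1}^n h\Big(\frac{V_i}{ta_n}\Big),\qquad Y_n(t)=\lambda_n^{1/2}\{\hat f_n(t)-f\}.\tag{2.3}$$

Under pairwise independence,

$$EY_n^2(t)\to f\|h\|^2/t+\gamma^2(ET^\alpha)^2t^{2\alpha}.\tag{2.4}$$

Let $t^*$ minimize the right side. A *consistent pilot* is a sequence of statistics $\tilde t_n$ tending to $t^*$ in probability. We say that *substitution is valid*, for a given window and sequence of observations, if every consistent pilot satisfies

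$$Y_n(\tilde t_n)-Y_n(t^*)\to0\quad\text{in probability}.\tag{2.5}$$

This is the conclusion (2.17) of Krieger and Pickands.

In place of independence we assume that, for some $K$,

$$\operatorname{var}\sum_{i=1}^n u(X_i)\le KnEu^2(X_1)\quad\text{for all } n \text{ and } u.\tag{2.6}$$

A sequence is $r$-wise independent if any $r$ or fewer of its terms are independent. For $r\ge2$ this gives (2.6) with $K=1$. Stationary means strictly stationary. For such a sequence, $\beta(m)$ is the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge m}$ and the product of their laws. The sequence is absolutely regular if $\beta(m)\to0$.

Theorem 4.4 shows that (2.6) guarantees valid substitution exactly when

$$\sum_{l=1}^\infty\frac1l\left\{\int_{l-1/2}^{l+1/2}\big|ET^{-1/2+\mathrm i\omega}\big|^2\,d\omega\right\}^{1/2}<\infty.\tag{2.7}$$

For every other window, fourwise independence is enough and triplewise independence is not. For those windows the rate $\beta(m)=O(m^{-2/(k+2)})$, added to (2.6), is enough, and no slower monotone rate is. The counterexamples there use an unfavorably chosen pilot. Theorem 3.5 shows that the natural pilot can fail too.

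We make three reductions. First, let

$$\Omega_n(\varepsilon)=\sup\{|Y_n(t)-Y_n(t^*)|:\ |\log(t/t^*)|<\varepsilon\}.$$

Substitution is valid if and only if $\Omega_n(\varepsilon_n)\to0$ in probability whenever $\varepsilon_n\to0$. Sufficiency is clear. For necessity, the paths are right continuous, so we can measurably select a rational $\tilde t_n$ which attains the supremum to within $1/n$. This pilot can be made consistent at other densities as well: take any ordinary pilot, and replace it by the selected point only when it lies within a slowly shrinking distance of $t^*$.

Second, put $G_n(t)=t\{Y_n(t)-EY_n(t)\}$. By (2.6), $EG_n^2(t)\le KFt\|h\|^2$. Also $EY_n(t)=\lambda_n^{1/2}E\{\bar g(ta_nT)-f\}$. Since $v\bar g'(v)=g(v)-\bar g(v)=O(v^\alpha)$ and $\lambda_n^{1/2}a_n^\alpha=1$, this mean is bounded and Lipschitz on compact subsets of $(0,\infty)$, uniformly in $n$. Hence, for nonrandom $t_n\to t^*$ and $\varepsilon\le1$,

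$$\Big\|\sup_{|\log(t/t_n)|<\varepsilon}\big|Y_n(t)-Y_n(t_n)-\{G_n(t)-G_n(t_n)\}/t\big|\,\Big\|_2\le C\varepsilon.\tag{2.8}$$

Third, in examples we need only construct the $V_i$. Given these, draw the $X_i$ independently from the conditional law of $X$ given $V=V_i$. This preserves stationarity, $r$-wise independence, (2.6) and upper bounds on $\beta(m)$.

## 3. Main results for the uniform window.

Our examples start from independent observations and redraw those which fall in certain shells.

**LEMMA 3.1.** *Let $(V_i)$ be triplewise independent with common law $P$, let $P(A)>0$, and let $\mathcal I$ be a set of indices. Replace those $V_i$, $i\in\mathcal I$, which lie in $A$. Suppose that, given the old sequence and possibly other variables, the new values are triplewise independent with law $P(\cdot\mid A)$. Then the new sequence is triplewise independent with law $P$.*

**PROOF.** Take three distinct indices and a bounded function $\phi_i$ for each. For $i\in\mathcal I$, obtain $\bar\phi_i$ by replacing $\phi_i$ on $A$ by its $P(\cdot\mid A)$ mean. For other $i$ let $\bar\phi_i=\phi_i$. The product of the $\phi_i$ at the new values has conditional mean $\prod\bar\phi_i(V_i)$. Its expectation is $\prod\int\phi_i\,dP$. ∎

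For large $N$ let $J=J_N=\lfloor N^{1/2}/\log^2N\rfloor$.

**LEMMA 3.2.** *There are an integer $N_0$ and numbers $\kappa_N=N^{1/2}\{1+O(1/\log N)\}$ with the following property. Let $N\ge N_0$. Let $\psi$ be a function on $[0,1]$, depending measurably on a random variable $\Theta$, with $|\psi|\le B\le J$ and*

$$E\langle\psi,u\rangle^2\le\|u\|^2\quad\text{for all nonrandom } u.\tag{3.1}$$

*Let $\sigma$ be an independent fair sign. Then there are triplewise independent uniform variables $U_1,\dots,U_N$ such that, for every bounded monotone $u$, the sum $S(u)=\sum_i\{u(U_i)-\int u\}$ satisfies*

$$E\{S(u)\mid\Theta,\sigma\}=\kappa_N\sigma\{\langle\psi,u-\textstyle\int u\rangle+\rho\},\qquad \operatorname{var}\{S(u)\mid\Theta,\sigma\}\le4N\|u\|^2,\tag{3.2}$$

*where $|\rho|\le B(\sup u-\inf u)/J$. In (3.2), $u$ may depend on $\Theta$.*

**PROOF.** Divide $[0,1]$ into $J$ equal cells. Let $\mathcal H$ be the space of functions which are constant on cells and have integral zero, and let $\Pi$ be the orthogonal projection on $\mathcal H$. By (3.1) the covariance operator of $\sigma\Pi\psi$ has eigenvalues $\mu_j\in[0,1]$, with an orthonormal basis of eigenvectors $e_j\in\mathcal H$. Using new independent fair signs, put

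$$\chi=\sum_j\sigma_j(1-\mu_j)^{1/2}e_j.$$

Then $\sigma\Pi\psi+\chi$ is symmetric and its covariance is the identity on $\mathcal H$. Also $|\Pi\psi|\le2B$ and $|\chi|\le J^{1/2}\|\chi\|\le J$.

Let $R$ be the largest multiple of $J$ not exceeding $N-N/\log N$, and let $L=N-R\sim N/\log N$. Define $c,d>0$ by

$$L(L-1)(c^2+d^2)=R,\qquad L(L-1)(L-2)d^3=2R.\tag{3.3}$$

Then $Ld=O(N^{1/3})$, so $c$ exists for large $N$, and $\kappa_N\equiv Lc$ has the stated size. Choose a cell $\Gamma$ uniformly and independently, and put

$$w=c(\sigma\Pi\psi+\chi)-d(J1_\Gamma-1).$$

We have $|w|\le(3c+d)J\le1$ for large $N$. Given all these variables, draw independently $R/J$ uniform points in each cell and $L$ points from the density $1+w$. List the $N$ points in random order.

For $u,u'\in\mathcal H$,

$$E\langle w,u\rangle=0,\quad E\langle w,u\rangle\langle w,u'\rangle=(c^2+d^2)\langle u,u'\rangle,\quad E\langle w,u\rangle^3=-d^3\textstyle\int u^3.$$

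The $R$ stratified points contribute nothing to $S(u)$ when $u\in\mathcal H$. Expanding the sum over the other points and using (3.3), we get $ES(u)=0$ and

$$ES^2(u)=\{L+L(L-1)(c^2+d^2)\}\textstyle\int u^2=N\int u^2,$$

$$ES^3(u)=\{L+3L(L-1)(c^2+d^2)-L(L-1)(L-2)d^3\}\textstyle\int u^3=N\int u^3.$$

These are the values for independent uniform points. The total count is fixed, so by polarization the cell counts have the multinomial moments through order three. Under random ordering, the conditional probability that three given points occupy given cells is a cubic polynomial in the counts. So any three cell labels are independent and uniform. Given the labels, the points are independent and uniform in their cells. This proves triplewise independence.

Now let $u$ be monotone. Given $(\Theta,\sigma,w)$, the sum $S(u)$ has mean $L\langle w,u\rangle$ and variance at most $(R+2L)\|u\|^2\le2N\|u\|^2$. Given $(\Theta,\sigma)$, the variable $L\langle w,u\rangle$ has mean $\kappa_N\sigma\langle\psi,\Pi u\rangle$ and variance at most $L^2(c^2+d^2)\|u\|^2\le2N\|u\|^2$. Finally, monotonicity gives $\int|u-\int u-\Pi u|\le(\sup u-\inf u)/J$. ∎

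**LEMMA 3.3.** *For $N\ge N_0$ there are triplewise independent uniform variables $U_1,\dots,U_N$, a variable $\Theta\in(0,1)$ and a fair sign $\sigma$ such that*

$$\Big\|\frac{\#\{i:U_i\le\Theta\}-N\Theta}{N^{1/2}}-\frac{\sigma\log N}{2\pi}\Big\|_2\le C\log\log N.$$

**PROOF.** Take $\Theta$ uniform and $\psi(x)=2\sum_{1\le j\le J/2}\sin2\pi j(\Theta-x)$. Then $|\psi|\le J$, $\int\psi=0$, and (3.1) is Bessel's inequality. For $u=1_{[0,\Theta]}$,

$$\langle\psi,u\rangle=\sum_{1\le j\le J/2}\frac{1-\cos2\pi j\Theta}{\pi j}.$$

The cosine terms have a sum which is bounded in mean square. The other terms add to $(\log N)/2\pi+O(\log\log N)$. Apply (3.2). ∎

**THEOREM 3.4.** *Let the window be uniform. Let $\varepsilon_n\to0$ with $\log(1/\varepsilon_n)=o(\log n)$, and put*

$$c^*=\frac{2}{\pi(k+4)}\Big(\frac{2f}{t^*}\Big)^{1/2}.$$

*Every pairwise independent sequence satisfies*

$$\|\Omega_n(\varepsilon_n)\|_2\le\{c^*+o(1)\}\,\varepsilon_n^{1/2}\log n.\tag{3.4}$$

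*There is a triplewise independent sequence for which $\Omega_n(\varepsilon_n)/(\varepsilon_n^{1/2}\log n)\to c^*$ in probability along a subsequence.*

**PROOF.** For later use we allow the center $t^*$ in $\Omega_n$ to be replaced by any nonrandom $t_n\to t^*$. The shell $A_n=(a_nt_ne^{-\varepsilon_n},a_nt_ne^{\varepsilon_n}]$ has expected count $\nu\sim2\varepsilon_nt^*f\lambda_n$. Thus $\log\nu\sim4(\log n)/(k+4)$ and

$$\frac{\nu^{1/2}\log\nu}{2\pi t^*\lambda_n^{1/2}}\sim c^*\varepsilon_n^{1/2}\log n.$$

In the notation of Lemma A.1,

$$\lambda_n^{1/2}\{G_n(t)-G_n(t_n)\}=\Delta(ta_n)-\Delta(t_na_n),\qquad \|\Delta(t_na_n)\|_2\le\nu^{1/2}.$$

That lemma and (2.8) give (3.4).

For the example, start with independent observations and choose a subsequence along which the $A_n$ are disjoint. For each $n$ in it, let $N$ be the number of $V_1,\dots,V_n$ in $A_n$. Redraw them by Lemma 3.3, through the quantile function of $P(\cdot\mid A_n)$. If $N<N_0$, redraw them independently. Each observation is redrawn at most once, so by Lemma 3.1 the final sequence is triplewise independent.

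Let $a_n\tau_n$ be the $\Theta$ quantile of $P(\cdot\mid A_n)$. Since $N=\nu+O_p(\nu^{1/2})$, Lemma 3.3 gives $\Delta(a_n\tau_n)=\{\sigma+o_p(1)\}\nu^{1/2}(\log\nu)/2\pi$. Therefore

$$Y_n(\tau_n)-Y_n(t_n)=\{\sigma c^*+o_p(1)\}\,\varepsilon_n^{1/2}\log n.\tag{3.5}$$

So the ratio in the theorem is at least $c^*-o_p(1)$. Its root mean square is at most $c^*+o(1)$, and hence it tends to $c^*$ in probability. ∎

**REMARK.** Lemmas 3.3 and A.1 also determine the largest expected Kolmogorov–Smirnov distance for $N$ pairwise, or triplewise, independent uniform variables. It is $N^{-1/2}\{(\log N)/2\pi+O(\log\log N)\}$.

We turn to a specific pilot. Let $M(v)=\#\{i\le n:V_i\le v\}$, fix $0<\delta<1$, and put

$$\tilde f=\frac{M(n^{-\delta})}{n^{1-\delta}},\qquad \tilde\gamma=\frac{M(2b_n)-2M(b_n)}{2(2^\alpha-1)nb_n^{1+\alpha}},\qquad \tilde t_n=\Big(\frac{\tilde f}{2\alpha\tilde\gamma^2}\Big)^{1/(2\alpha+1)},\tag{3.6}$$

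with $\tilde t_n=1$ if $\tilde f\tilde\gamma=0$. We assume that

$$b_n\to0,\qquad \eta_n\equiv(nb_n^{2\alpha+1})^{-1/2}\to0.\tag{3.7}$$

For $k=1$ these are the pilot and the conditions of Lemma 3.5 of Krieger and Pickands. For $k>1$ we use balls in place of their slabs, because slab counts estimate derivatives of the marginal densities. Under pairwise independence $E\tilde\gamma\to\gamma$, the standard error of $\tilde\gamma$ is of order $\eta_n$, and the pilot is consistent.

**THEOREM 3.5.** *Let the window be uniform and let the pilot be given by (3.6) and (3.7). If $\eta_n\log^2n\to0$, then (2.5) holds for every pairwise independent sequence. Otherwise (2.5) fails for some triplewise independent sequence.*

**PROOF.** Obtain $t_n$ from $\tilde t_n$ by replacing $\tilde f$ and $\tilde\gamma$ by their means. Then $t_n\to t^*$. Under pairwise independence, $\|Y_n(t_n)-Y_n(t^*)\|_2\to0$ and

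$$\log(\tilde t_n/t_n)=O_p(\eta_n+n^{-(1-\delta)/2}).$$

The first assertion follows from (3.4), centered at $t_n$, with $\varepsilon_n=\max(\eta_n^{1/2}/\log n,\ \log^{-3}n)$.

For the second, pass to a subsequence on which $\eta_n\log^2n$ is bounded away from zero. There $b_n/a_n=\eta_n^{-2/(2\alpha+1)}$ tends to infinity no faster than a power of $\log n$. So eventually $n^{-\delta}\notin(b_n,3b_n]$. Thin the subsequence until the smallest intervals containing $a_nt^*/2$, $3b_n$ and $n^{-\delta}$ are disjoint. Redrawing within one of these intervals does not change $M(v)$ for $v$ in another.

For each remaining $n$ we redraw twice. First redraw as in Theorem 3.4, with center $t_n$ and $\varepsilon_n=\eta_n$, to obtain $\tau_n$ and (3.5). Next we redraw the $N'$ values among $V_1,\dots,V_n$ which lie in $(b_n,3b_n]$, so as to steer the pilot to $\tau_n$. This leaves unchanged $\tilde f$, $M(b_n)$, and $Y_n(t)$ for $ta_n\le b_n$. If $y$ of these values are placed in $(b_n,2b_n]$, the pilot equals

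$$\Phi(y)=t_n\left[\frac{\tilde f}{E\tilde f}\cdot\frac{m_n^2}{\{y-M(b_n)\}^2}\right]^{1/(2\alpha+1)},\qquad m_n=E\{M(2b_n)-2M(b_n)\}.$$

Here $|m_n|$ is of exact order $(nb_n)^{1/2}/\eta_n$. With probability tending to one, the equation $\Phi(y)=\tau_n$ has a real solution $M(b_n)+m_n\{1+O_p(\eta_n)\}$. Round it toward $M(b_n)$ to an integer $y_1$. Let $p_n\to1/2$ be the conditional probability of $(b_n,2b_n]$ given $(b_n,3b_n]$. Since $EM(b_n)+m_n=p_nEN'$,

$$1\le\Phi(y_1)/\tau_n\le1+O_p(1/|m_n|),\qquad y_1-p_nN'=O_p(\sqrt{N'}).$$

Choose $\Lambda$ so that, for large $n$, Lemma A.2 applies to $(N',p_n,y_1)$ with probability at least $3/4$. When it applies, draw $y$ from the law which it supplies. Otherwise draw $y$ from the binomial law. Place a uniformly chosen subset of size $y$ in $(b_n,2b_n]$ and the rest in $(2b_n,3b_n]$, with independent positions from the corresponding conditional laws of $P$. The first three moments of $y$ are binomial, so Lemma 3.1 applies again.

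With probability at least $\theta/4$, where $\theta$ is the constant of Lemma A.2, we now have $\sigma=1$ and $\tilde t_n=\Phi(y_1)$. The function $t\hat f_n(t)$ is nondecreasing and $\hat f_n(\tau_n)=O_p(1)$. Hence

$$Y_n(\Phi(y_1))\ge Y_n(\tau_n)-O_p(\lambda_n^{1/2}/|m_n|)=Y_n(\tau_n)-o_p(1).$$

By (3.5), with probability at least $\theta/4-o(1)$,

$$Y_n(\tilde t_n)-Y_n(t^*)\ge\tfrac12c^*\eta_n^{1/2}\log n.$$

The right side is bounded away from zero. ∎

**REMARK.** On the line, the condition $nb_n^5\to\infty$ for independent data must therefore be replaced, for pairwise or triplewise independent data, by exactly $nb_n^5/\log^4n\to\infty$. The examples of this section are not required to be stationary. Those of the next section are.

## 4. General window functions.

The Mellin transform $\mathcal Mu(\omega)=\int_0^\infty u(x)x^{-1/2+\mathrm i\omega}dx$ is the Fourier transform of $e^{s/2}u(e^s)$. It extends to an isometry from $L^2(0,\infty)$ onto $L^2(d\omega/2\pi)$. It turns the dilation $D_su(x)=e^{-s/2}u(e^{-s}x)$ into multiplication by $e^{\mathrm i\omega s}$. By (2.2),

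$$\mathcal Mh(\omega)=ET^{-1/2+\mathrm i\omega}/(\tfrac12+\mathrm i\omega).$$

For each integer $l$ let

$$h_l(x)=\frac1{2\pi}\int_{l-1/2}^{l+1/2}\mathcal Mh(\omega)x^{-1/2-\mathrm i\omega}\,d\omega.$$

The $h_l$ are orthogonal, $\bar h_l=h_{-l}$, and (2.7) is equivalent to $\sum_l\|h_l\|<\infty$. Put $s^*=\log t^*$ and

$$Z_n(u)=\lambda_n^{-1/2}\sum_{i=1}^n\{u(V_i/a_n)-Eu(V_i/a_n)\}.$$

Under (2.6),

$$E|Z_n(u)|^2\le KF\|u\|^2,\qquad Y_n(e^s)-EY_n(e^s)=e^{-s/2}Z_n(D_sh).\tag{4.1}$$

**LEMMA 4.1.** *If (2.6) and (2.7) hold, then $\sup_n\|\Omega_n(\varepsilon)\|_2\to0$ as $\varepsilon\to0$.*

**PROOF.** By (2.7), $\mathcal Mh$ is integrable. So $\sum h_l$ converges locally uniformly to a continuous function. This function equals $h$ almost everywhere, and hence everywhere by left continuity. The series also converges in $L^2$. Thus $Z_n(D_sh)=\sum_lZ_n(D_sh_l)$ for all $s$.

The process $\zeta_l(s)=e^{-\mathrm ils}Z_n(D_sh_l)$ has continuously differentiable paths. Its derivative is $Z_n$ applied to the function with Mellin transform $\mathrm i(\omega-l)e^{\mathrm i(\omega-l)s}\mathcal Mh_l(\omega)$. By (4.1), both $\zeta_l(s)$ and $\zeta_l'(s)$ have root mean square at most $C\|h_l\|$. For $|s-s^*|<\varepsilon$,

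$$|Z_n(D_sh_l)-Z_n(D_{s^*}h_l)|\le\int_{s^*-\varepsilon}^{s^*+\varepsilon}|\zeta_l'|+\min(2,|l|\varepsilon)\,|\zeta_l(s^*)|.$$

Sum over $l$ and use the Lipschitz property of $EY_n$. For $\varepsilon\le1$ we obtain

$$\|\Omega_n(\varepsilon)\|_2\le C\varepsilon+C\sum_l\min(2,|l|\varepsilon)\|h_l\|,$$

which tends to zero by dominated convergence. ∎

**REMARK.** For the parabolic window $ET^z=(\alpha+1)/(\alpha+1+z)$, so (2.7) holds. The proof shows that (2.7) fails for every window with a jump. It also fails for the continuous window proportional to $1/\log\{e/(1-x)\}$ on $(0,1)$ and zero elsewhere. To see this let $\phi(s)=e^{s/2}h(e^s)$. If $\mathcal Mh$ were integrable, then $\int_a^1\{\phi(-s)-\phi(s)\}\,ds/s$ would stay bounded as $a\to0$, because $\int_a^1\sin(\omega s)\,ds/s$ is uniformly bounded. For this window the integral diverges.

The first case of the next lemma is the classical fourth moment argument; see Billingsley (1968). In the second case the mixing coefficients need not be summable. We use the fact that only downward increments have to be controlled.

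**LEMMA 4.2.** *Let the sequence be fourwise independent, or let it be stationary and satisfy (2.6) and $\beta(m)=O(m^{-2/(k+2)})$. Then substitution is valid for every window.*

**PROOF.** Let $S$ be any right continuous function on $[0,1]$ with $S(0)=0$, and write $S(I)$ for its increment over an interval $I$. Let $d_m$ be the largest value of $\max\{0,-S(I)\}$ over dyadic intervals of length $2^{-m}$. For dyadic $x\in(0,1)$, each of $[0,x]$ and $[x,1]$ is a union of dyadic intervals of distinct lengths. So $-\sum d_m\le S(x)\le S(1)+\sum d_m$, and

$$\sup|S|\le|S(1)|+\sum_{m\ge1}d_m.\tag{4.2}$$

For small $\varepsilon$, take $t_0=t^*-\varepsilon/2$ and $S(x)=G_n(t_0+\varepsilon x)-G_n(t_0)$. Since $h$ is monotone and has integral one,

$$S(I)=\lambda_n^{-1/2}\sum_{i=1}^n\{u_I(V_i)-Eu_I(V_i)\},\quad 0\le u_I\le h(0),\quad Eu_I(V_i)\le Fa_n\varepsilon|I|.\tag{4.3}$$

Under fourwise independence, $ES^4(I)\le C\{(\varepsilon|I|)^2+\varepsilon|I|/\lambda_n\}$. If $\lambda_n\varepsilon2^{-m}\ge1$, this gives $Ed_m\le C\varepsilon^{1/2}2^{-m/4}$. Otherwise (4.3) gives $d_m\le F\lambda_n^{1/2}\varepsilon2^{-m}\le F\varepsilon^{1/2}2^{-m/2}$. By (4.2), $E\sup|S|\le C\varepsilon^{1/2}$.

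In the stationary case, split the sample into consecutive blocks of length $\ell=\lceil n/(\varepsilon\lambda_n)^{1/2}\rceil$, the last possibly shorter. Treat the odd and even blocks separately. By induction from the definition of $\beta$, each family differs in total variation from a family of independent blocks by at most

$$(n/\ell)\beta(\ell)\le Cn\ell^{-(k+4)/(k+2)}\le C\varepsilon^{(k+4)/(2k+4)}.$$

Let $S$ now denote the contribution of one family of independent blocks. By (4.3) and (2.6), $S(I)$ is a sum of independent centered variables, each at least $-2F\varepsilon^{1/2}|I|$, with total variance at most $Kh(0)F\varepsilon|I|$. Put $c=\varepsilon^{1/2}\max[2F,\{Kh(0)F\}^{1/2}]$. Since $e^y\le1+y+y^2$ for $y\le1$,

$$E\exp\{-S(I)/(c|I|^{1/2})\}\le e.$$

Jensen's inequality gives $Ed_m\le c2^{-m/2}\log(1+2^me)$. So again $E\sup|S|\le C\varepsilon^{1/2}$.

In both cases the conclusion follows from (2.8) on letting $\varepsilon\to0$. ∎

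**LEMMA 4.3.** *Suppose that (2.7) fails, and let $0<\varepsilon\le1$ and $\Lambda>0$. There are a random variable $\Theta$ with $|\Theta-s^*|<\varepsilon$, a compact interval $I\subset(0,\infty)$, and a real function $\xi$ depending on $\Theta$, uniformly bounded and vanishing off $I$, such that*

$$E\langle\xi,u\rangle^2\le\int_Iu^2\quad\text{for all nonrandom } u,\qquad \langle\xi,D_\Theta h\rangle\ge\Lambda.$$

**PROOF.** Take $\Theta$ uniform on $(s^*-\varepsilon,s^*+\varepsilon)$ and, omitting any terms with $h_l=0$, put

$$\xi_0=(\varepsilon/\pi)^{1/2}\sum_{|l|\le l_0}e^{\mathrm il(\Theta-s^*)}D_{s^*}h_l/\|h_l\|.$$

This function is real. In $E\langle\xi_0,u\rangle^2$, enlarge the range of integration of $\Theta-s^*$ to $(-\pi,\pi)$. Parseval's identity and Bessel's inequality then give $E\langle\xi_0,u\rangle^2\le\|u\|^2$. Also

$$\langle\xi_0,D_\Theta h\rangle=\Big(\frac\varepsilon\pi\Big)^{1/2}\sum_{|l|\le l_0}\frac1{2\pi\|h_l\|}\int_{l-1/2}^{l+1/2}|\mathcal Mh(\omega)|^2\cos\{(\omega-l)(\Theta-s^*)\}\,d\omega.$$

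The cosine exceeds $1/2$. So this is at least $\frac12(\varepsilon/\pi)^{1/2}\sum_{|l|\le l_0}\|h_l\|$, which exceeds $\Lambda+1$ for large $l_0$. Now $|\xi_0|$ is dominated by a nonrandom continuous function in $L^2(0,\infty)$. Hence $\xi=\xi_01_I$ has the required properties when $I$ is large enough. ∎

**THEOREM 4.4.** *Fix a density as in Section 2 and a window (2.2).*

*(i) If (2.7) holds, substitution is valid for every sequence satisfying (2.6).*

*(ii) Whether or not (2.7) holds, substitution is valid for every fourwise independent sequence, and for every stationary sequence satisfying (2.6) and $\beta(m)=O(m^{-2/(k+2)})$.*

*(iii) Suppose that (2.7) fails. Let $r_m$ be positive and nonincreasing with $\limsup m^{2/(k+2)}r_m=\infty$. Then each of the following classes contains a sequence for which substitution is not valid:*

*(a) the stationary, absolutely regular, triplewise independent sequences;*

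*(b) the stationary sequences satisfying (2.6) and $\beta(m)\le r_m$ for all $m$.*

*In both examples (2.4) holds, and the finite dimensional distributions of $Y_n$ have the same limits as under independence. Yet some consistent pilot has $|Y_n(\tilde t_n)|\to\infty$ in probability along a subsequence.*

**PROOF.** Parts (i) and (ii) follow from Lemmas 4.1 and 4.2. We construct the two examples in parallel, in levels $j=1,2,\dots$. Level $j$ is aimed at a sample size $n=n_j$, to be chosen large.

*Step 1. The shells.* Apply Lemma 4.3 with $\varepsilon=1/j$ and $\Lambda=j^2$ to get $\Theta$, $I_j$ and $\xi$. Put $A_j=a_nI_j$, $\nu_j=nP(A_j)$ and $Q_j=P(\cdot\mid A_j)$. Take $n$ so large that $A_j$ is disjoint from the earlier shells and $g\ge f/2$ on it. On $A_j$ define

$$\psi(v)=\Big(\frac{f\nu_j}{2\lambda_n}\Big)^{1/2}\frac{\xi(v/a_n)}{g(v)}.$$

This has a bound $B_j$ which does not depend on $n$. Changing variables,

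$$\int\psi(v)u(v/a_n)\,dQ_j=\Big(\frac{f\lambda_n}{2\nu_j}\Big)^{1/2}\langle\xi,u\rangle,\tag{4.4}$$

$$\frac{f\lambda_n}{2\nu_j}\int_{I_j}u^2\le\int u^2(v/a_n)\,dQ_j\le\frac{F\lambda_n}{\nu_j}\|u\|^2.\tag{4.5}$$

Identify $(A_j,Q_j)$ with the unit interval through its distribution function. Then $\psi$ satisfies (3.1).

*Step 2. The redrawing rules.* We specify a block length $\ell_j$ and a rule for drawing $N$ points in $A_j$, using fresh copies of $\Theta$ and $\sigma$.

In case (a), let $\ell_j=\lfloor n/j^3\rfloor$ and use Lemma 3.2. If $N$ is too small for that lemma, draw independently from $Q_j$.

In case (b), let $\ell_j=\lceil2B_jn/(j^3\nu_j)^{1/2}\rceil$. Given $(\Theta,\sigma)$, draw independently from the density $1+\sigma(\psi-\int\psi\,dQ_j)/(2B_j)$ relative to $Q_j$. Then (3.2) holds with $\kappa_N=N/(2B_j)$ and $\rho=0$.

Suppose that $N$ is binomial with parameters $\ell_j$ and $P(A_j)$, and let $\rho$ be the remainder in (3.2) for the monotone function $D_\Theta h(v/a_n)$. In both cases, as $n\to\infty$ with $j$ fixed,

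$$\kappa_N/(\nu_j/j^3)^{1/2}\to1,\qquad \lambda_n^{-1/2}\kappa_N\rho\to0\tag{4.6}$$

in probability, and the chance that $N$ is too small tends to zero. We let $n_j$ grow so fast that these statements also hold as $j\to\infty$. We also require $2\le\ell_j\le n_j/j^3$. Then $q_j\equiv j\ell_j/n_j\le j^{-2}$.

In case (b) we require further that

$$21q_j\le2^{-j}r_{3\ell_j}.\tag{4.7}$$

This is possible for arbitrarily large $n$. For fixed $j$, $\ell_j$ is asymptotic to a constant times $n^{(k+2)/(k+4)}$, so $q_j=O(\ell_j^{-2/(k+2)})$. Choose a large $m$ with $m^{2/(k+2)}r_m$ large enough, and then choose $n$ with $m/2\le3\ell_j\le m$.

*Step 3. The sequence.* Start with independent $V_i^0$, $i\in\mathbb Z$, of law $P$. At level $j$, mark each integer independently with probability $j/n_j$. A mark at $i$ starts the block $\{i,\dots,i+\ell_j-1\}$ if none of the preceding $\ell_j-1$ integers has a mark of that level. Blocks of one level are disjoint, and a given index lies in a block of level $j$ with probability at most $q_j$.

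In each block of level $j$, redraw the values lying in $A_j$ by the rule of Step 2. Use independent auxiliary variables attached to the level and the starting site. The shells are disjoint, so each value is redrawn at most once. The resulting sequence $(V_i)$ is stationary. Given the marks, each $V_i$ has law $P$. In case (a), Lemma 3.1 applied level by level, given the marks, shows that the sequence is triplewise independent.

In case (b), given the marks, the covariance of $u(V_i)$ and $u(V_{i'})$, $i\neq i'$, is a sum over the levels at which $i$ and $i'$ share a block. By (3.1) the term of level $j$ satisfies

$$0\le\frac{P(A_j)^2}{4B_j^2}E\Big\{\int\psi\,\Big(u-\int u\,dQ_j\Big)dQ_j\Big\}^2\le\frac{P(A_j)}{4B_j^2}\int_{A_j}u^2\,dP.$$

Our choice of $\ell_j$ gives $q_j\ell_jP(A_j)/(4B_j^2)\le4j^{-2}$. So, for any sample size $n$, the covariances contribute at most

$$4n\sum_jj^{-2}\int_{A_j}u^2\,dP\tag{4.8}$$

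to the variance of $\sum_{i\le n}u(V_i)$. Thus (2.6) holds with $K=5$.

*Step 4. Mixing.* Fix $m$. Let $\mathcal E$ be the event that no level with $3\ell_j>m$ has a mark in $[-3\ell_j,3\ell_j]$. Call the original value, marks and auxiliary variables at a site its inputs. Given $\mathcal E$, the inputs at different sites are still independent.

On $\mathcal E$, the past $(V_i)_{i\le0}$ is a function of inputs at sites below $m/3$, and the future $(V_i)_{i\ge m}$ is a function of inputs at sites above $m/3$. For the levels with $3\ell_j>m$ this follows from the absence of marks. For the others it holds because the redrawing of $V_i$ at level $j$ involves only sites strictly between $i-2\ell_j$ and $i+\ell_j$. So past and future are independent given $\mathcal E$. Conditioning changes their joint law, and each marginal law, by at most $\Pr(\mathcal E^c)$. Therefore

$$\beta(m)\le3\Pr(\mathcal E^c)\le21\sum_{j:\,3\ell_j>m}q_j.$$

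This tends to zero. In case (b) it is at most $r_m$, by (4.7).

*Step 5. Fixed widths.* Let $Z_n^0$ be $Z_n$ computed from $V^0$, and fix $u\in L^2$. In $Z_n(u)-Z_n^0(u)$, we may restrict the $i$th term of both sums to those shells $A_j$ for which $i$ lies in a block of level $j$. Given the marks, the two restricted sums have equal means. Using $q_j\le j^{-2}$ and, in case (b), the bound (4.8), we get

$$E|Z_n(u)-Z_n^0(u)|^2\le C\sum_jj^{-2}\int_{A_j/a_n}u^2(x)\,dx.$$

As $n\to\infty$ through all integers, each set $A_j/a_n$ moves off to infinity. So the right side tends to zero. This proves the assertions about (2.4) and the finite dimensional distributions.

*Step 6. A bad width.* Let $n=n_j$ and $j\to\infty$. There is a block of level $j$ inside $\{1,\dots,n\}$ with probability at least $1-q_j-(1-j/n)^{n-\ell_j}$, which tends to one. On this event take the first such block, with its variables $N$, $\Theta$ and $\sigma$. Put $u=D_\Theta h$ and $\bar u=\int u(v/a_n)\,dQ_j$. Let $Z_n'$ be computed from the sequence in which this one redrawing is omitted. Then

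$$Z_n(u)=Z_n'(u)+\lambda_n^{-1/2}(S-S^0),$$

where $S$ and $S^0$ are the sums of $u(v/a_n)-\bar u$ over the $N$ new and the $N$ original values.

Given the marks, the sequence defining $Z_n'$ is independent of $\Theta$. The variance bounds of Step 3 apply to it: the omission preserves triplewise independence in case (a), and removes only nonnegative covariances in case (b). As $\|u\|=\|h\|$, it follows that $Z_n'(u)=O_p(1)$. By (3.2), (4.5) and $EN\le\nu_j$, both $S^0$ and $S-E(S\mid N,\Theta,\sigma)$ are $O_p(\lambda_n^{1/2})$. Hence

$$Z_n(u)=\sigma\lambda_n^{-1/2}\kappa_N\Big\{\int\psi(v)u(v/a_n)\,dQ_j-\bar u\int\psi\,dQ_j+\rho\Big\}+O_p(1).$$

We have $E(\int\psi\,dQ_j)^2\le1$ by (3.1), and $\bar u^2\le F\lambda_n\|h\|^2/\nu_j$ by (4.5). So by (4.6) the last two terms in braces contribute $O_p(1)$. By (4.4), (4.6) and $\langle\xi,u\rangle\ge j^2$,

$$|Z_n(D_\Theta h)|\ge\{1+o_p(1)\}(fj/2)^{1/2}-O_p(1).$$

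Since $|\Theta-s^*|<1/j$ and $Y_n(t^*)=O_p(1)$, (4.1) shows that $\Omega_{n_j}(1/j)\to\infty$ in probability. Take $\varepsilon_n=1/j$ for $n_j\le n<n_{j+1}$ and select the pilot as in Section 2. ∎

**REMARK.** Table 4.1 of Krieger and Pickands shows that, for independent data, the uniform window has efficiency above $.91$ relative to the parabolic window. Under pairwise independence the figures for nonrandom widths are the same. The two-stage estimators differ much more. The parabolic one is equivalent to its ideal version for every consistent pilot, while the uniform one need not even attain the rate $n^{-2/(k+4)}$.

## APPENDIX

The first lemma is a mean square form of the Erdős–Turán argument, with attention to the leading constant.

**LEMMA A.1.** *Let $V_1,\dots,V_n$ be pairwise independent with a continuous law $P$. Let $A=(a,b]$, $\nu=nP(A)\ge1$ and $\Delta(v)=\#\{i:a<V_i\le v\}-nP((a,v])$. Then, for an absolute constant $C$,*

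$$\Big\|\sup_{v\in A}|\Delta(v)|\Big\|_2\le\nu^{1/2}\Big(\frac{\log\nu}{2\pi}+C\Big).$$

**PROOF.** Let $N$ observations lie in $A$, and map them to points $U_i$ by the distribution function of $P(\cdot\mid A)$. Put $H(x)=\#\{U_i\le x\}-Nx$ on $[0,1]$ and extend $H$ periodically. Then $\sup|\Delta|\le\sup|H|+|N-\nu|$, and $\|N-\nu\|_2\le\nu^{1/2}$.

The Fourier coefficients of $H$ are $\hat H_0=\sum_i(\frac12-U_i)$ and $\hat H_j=\sum_ie^{-2\pi\mathrm ijU_i}/(2\pi\mathrm ij)$ for $j\ne0$. Each is a sum of $n$ pairwise independent centered terms, those with $V_i\notin A$ being zero. So $\|\hat H_0\|_2\le\nu^{1/2}$ and $\|\hat H_j\|_2=\nu^{1/2}/(2\pi|j|)$.

Let $\delta=\nu^{-1/2}$ and $H_\delta(x)=\delta^{-1}\int_x^{x+\delta}H$. Since $H(x)+Nx$ is nondecreasing,

$$H_\delta(x-\delta)-N\delta\le H(x)\le H_\delta(x)+N\delta.$$

The function $H_\delta$ is continuous, and its Fourier coefficients are at most $|\hat H_j|\min\{1,1/(|j|\delta)\}$ in modulus. Consequently

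$$\|\sup|H|\,\|_2\le\delta\|N\|_2+\nu^{1/2}+\frac{\nu^{1/2}}\pi\sum_{j\ge1}\frac1j\min\Big(1,\frac{\nu^{1/2}}j\Big).$$

The sum is at most $\frac12\log\nu+C$, and $\delta\|N\|_2\le2\nu^{1/2}$. ∎

**LEMMA A.2.** *For every $\Lambda$ there are $\theta>0$ and $N_1$ such that the following holds. If $N\ge N_1$, $1/4\le p\le3/4$, and $y$ is an integer with $|y-Np|\le\Lambda N^{1/2}$, then some law on $\{0,\dots,N\}$ gives mass at least $\theta$ to $y$ and has the first three moments of the binomial $(N,p)$ law.*

**PROOF.** Let $Z$ be the standardized binomial variable and $z$ the standardized value of $y$, so that $|z|\le3\Lambda$. By the central limit theorem, the matrix with entries $E\{Z^{r+s}1(|Z|\le1)\}$, $0\le r,s\le3$, converges to a positive definite matrix, uniformly in $p$. So for large $N$ there is a polynomial $q$ of degree at most three, with coefficients bounded in terms of $\Lambda$ alone, such that

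$$E\{Z^rq(Z)1(|Z|\le1)\}=z^r,\qquad r=0,1,2,3.$$

Choose $\theta>0$, depending only on $\Lambda$, with $\theta|q|\le1$ on $[-1,1]$. Multiply the binomial probabilities by $1-\theta q(Z)1(|Z|\le1)$, and add mass $\theta$ at $y$. The result is nonnegative, and its moments of orders zero through three are unchanged. ∎
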